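# Almost Complete and Iterated Logarithm Rates for the Spatio-Functional Expectile Shortfall Regression, Uniformly in Level and Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Nadaraya–Watson estimator of the expectile shortfall regression at a fixed curve, for a polynomially mixing random field on $\mathbb Z^N$. We assume $q>2$ conditional moments, a continuous conditional density, Hölder and local dependence conditions, and a mixing exponent above an explicit bound. All upper bounds are uniform over a compact set of levels and an interval of bandwidths. When the expected number of curves in the kernel window exceeds an explicit power of the sample size, we prove an almost complete rate with three terms. Beyond a second explicit power, the third term disappears and the stochastic term has the exact constant $\sqrt2$. A construction shows that neither power, nor the exponent of the third term, can be improved. Almost surely, the logarithm can be replaced by an iterated logarithm as soon as the window contains a large enough power of the logarithm of the sample size. Over wide bandwidth intervals, the constant is then $2$ for rectangles with comparable sides and $\sqrt{2(N+1)}$ for arbitrary rectangles.

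**Keywords:** expected shortfall; expectile regression; functional data; random field; complete convergence; uniformity in bandwidth

**MSC:** 62G08; 62G20; 60F15; 60G60

## 1. Introduction

Losses recorded at neighboring sites tend to be large together. A local estimator of risk can therefore be upset by one patch of extreme observations, even when distant sites are almost independent. Moreover, its bandwidth is usually chosen from the data, and several risk levels are examined at once. A convergence theorem should say how many observations the window must contain, and it should hold for all these choices simultaneously.

Kernel estimation on mixing random fields goes back to [1]; see [2] for regression. These works rely on spatial blocks and coupling. For functional covariates, Ref. [3] recently obtained rates in probability for nearest neighbor regression on lattices with sub-Gaussian errors, and Ref. [4] obtained strong rates for local linear regression on mixing sequences. Uniformity in the bandwidth was developed for independent vectors in [5], and at a fixed point, with an iterated logarithm rate, in [6].

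Expectiles were introduced in [7] and linked to the expected shortfall in [8,9]. Their functional kernel estimator was studied in [10]. For the shortfall beyond a conditional expectile, Ref. [11] gives pointwise and uniform complete convergence rates with a functional covariate. The closest work is that of Alamari, Almulhim, Kaid and Laksaci [12]. For a field observed at $\bar n$ sites, one level and one bandwidth sequence $r$, their Theorem 1 states the almost complete (a.co.) rate
$$r^b+\sqrt{\ln\bar n/(\bar n\phi(r))},\tag{1}$$
where $b$ is a Hölder exponent and $\phi$ is the small ball probability.

We strengthen that theorem under the hypotheses of Section 3, which are compared there with those of [12]. Theorem 1 gives an a.co. rate that is uniform in level and bandwidth. It contains a third term, caused by clusters of large responses. The theorem also gives the bandwidths for which this term disappears, and the exact constant for those bandwidths. Theorem 2 shows that the exponents involved are optimal. Theorem 3 replaces $\ln\bar n$ by $\ln\ln\bar n$ in the almost sure sense, for much smaller windows, and identifies the constant over wide bandwidth intervals. All three results concern a fixed curve.

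The main tool, Lemma A3, is a two-sided deviation bound for the maximum of many sums over the field. Its polynomial remainder does not grow with the number of sums, so that uniformity does not alter the bandwidth threshold. The bound is modelled on Rio's Fuk–Nagaev inequality for sequences [13]. Its proof combines Stein's method, as used for mixing fields in [14] and for concentration in [15], with the smooth maximum used in [16] and a Herbst-type differential inequality [17]. Lemma A2(a) is a form of the classical logarithmic bound for triangular matrices [18]. The constants in Theorem 3 reflect two effects known for independent data: the supremum over scales [19] and the multiple index [20].

Section 2 presents the model and the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

## 2. Model and Estimator

Let $(A_{\mathbf i},B_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be a stationary field with values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Let $(A,B)$ have the common marginal law. For finite disjoint sets of sites $E,E'$, we assume that the strong mixing coefficient of the σ-fields generated on them satisfies
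$$\alpha(E,E')\le C\min(|E|,|E'|)\,\operatorname{dist}(E,E')^{-Ns}.\tag{2}$$
This is the mixing condition of [1,12] with a polynomial rate. Distances between sites are taken in the maximum norm.

The field is observed on $I_{\mathbf n}=\prod_l\{1,\dots,n_l\}$, and $\bar n=\prod_ln_l$. The index $\mathbf n$ ranges over a set $\mathcal N$, for which we allow two choices:

- comparable sides, $\max_l n_l<C_*\min_l n_l$ for a fixed $C_*>1$, as in [12]; we then put $N_0=1$;
- all rectangles; we then put $N_0=N$.

Limits are taken as $\bar n\to\infty$ in $\mathcal N$, and series run over $\mathcal N$. We write $X_{\mathbf n}=O(1)$ a.co. if $\sum_{\mathbf n}\mathbb P(|X_{\mathbf n}|>C)<\infty$ for some $C$.

Fix $z\in\mathcal F$ and a compact interval $\mathcal P\subset(0,1)$. Let $P$ be the conditional law of $B$ given $A=z$, and write $Ph=\int h\,dP$. Put
$$\Psi_{p,t}(y)=(2p-1)(y-t)\mathbb 1_{y>t}+(1-p)(y-t).$$
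The conditional expectile $e_p$ solves $P\Psi_{p,t}=0$, and the expectile shortfall regression is
$$REA_p=\mathbb E[B\mid B>e_p,\ A=z].$$
For a kernel $\mathbf F$, let $K_r(\cdot)=\mathbf F(d(z,\cdot)/r)$. Let $\hat e_{p,r}$ solve $\sum_{I_{\mathbf n}}K_r(A_{\mathbf i})\Psi_{p,t}(B_{\mathbf i})=0$, and set
$$\widehat{REA}_{p,r}=\frac{\sum_{I_{\mathbf n}}K_r(A_{\mathbf i})B_{\mathbf i}\mathbb 1_{B_{\mathbf i}>\hat e_{p,r}}}{\sum_{I_{\mathbf n}}K_r(A_{\mathbf i})\mathbb 1_{B_{\mathbf i}>\hat e_{p,r}}},\tag{3}$$
with the value $0$ when this is undefined.

Formula (5) of [12] has no indicator in its denominator. It therefore estimates the truncated mean $P(y\mathbb 1_{y>e_p})$ rather than $REA_p$. Theorem 1(i) below also holds for that statistic and that target.

## 3. Main Asymptotic Results

Let $\phi(r)=\mathbb P(d(z,A)\le r)$ and $Y_{\mathbf i}(r)=(1+|B_{\mathbf i}|)\mathbb 1_{d(z,A_{\mathbf i})\le r}$. The bandwidth ranges over an interval $\mathcal H_{\mathbf n}=[r'_{\mathbf n},r''_{\mathbf n}]$, which may be a single point. We use the following hypotheses.

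**(P1)** The function $\phi$ is continuous, $\phi(0)=0$, and $\phi(r)>0$ for $r>0$.

**(P2)** The law $P$ has a continuous density $f$, and the conditional law of $B$ given $A=z'$ tends weakly to $P$ as $d(z,z')\to0$. There are $b>0$ and a compact interval $\mathcal T$, whose interior contains every $e_p$ with $p\in\mathcal P$, such that for $z'$ near $z$,
$$\big|\mathbb E[B^j\mathbb 1_{B>t}\mid A=z']-P(y^j\mathbb 1_{y>t})\big|\le Cd(z,z')^b,\qquad j=0,1,\quad t\in\mathcal T\cup\{-\infty\}.$$

**(P3)** There are $q>2$ and $a\ge1$ such that, for $z'$ near $z$, small $r$ and $\mathbf i\ne\mathbf j$,
$$\mathbb E[|B|^q\mid A=z']\le C,\qquad \mathbb E[Y_{\mathbf i}(r)Y_{\mathbf j}(r)]\le C\phi(r)^{1+1/a},\qquad s>a+\frac q{q-2}.$$

**(P4)** The kernel $\mathbf F$ is nonincreasing, vanishes on $(1,\infty)$, and satisfies $0<c\le\mathbf F\le1$ on $[0,1]$.

**(P5)** $r''_{\mathbf n}\to0$.

*Comments on the hypotheses.* Compared with [12], we add the continuity of $\phi$ and the monotonicity of $\mathbf F$, which serve for uniformity in $r$. Hypothesis (P2) also covers the exceedance probability and the mean, on which $REA_p$ and $e_p$ depend. Weak continuity is needed only for the exact constants.

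The second bound in (P3) follows from the joint small ball condition of [12] when $\mathbb E[(1+|B_{\mathbf i}|)(1+|B_{\mathbf j}|)\mid A_{\mathbf i},A_{\mathbf j}]$ is bounded. Our conditions on the moments and on $s$ are stronger than those displayed in [12]. However, the proof of Lemma A3 there uses conditional moments of an order $q>2$, and a series whose convergence under (2) requires $s>(a+1)q/(q-2)$. That requirement implies ours.

Define
$$\xi=\frac{2q+s-1}{q(s+1)},\qquad \kappa_0=\frac{q\xi}{q-1},\qquad \kappa_1=\frac{2q\xi}{q-2}.$$
Under (P3), we always have $\kappa_0<1$. We have $\kappa_1<1$ exactly when $s(q-4)>3q$.

Next, let $G_p=P(e_p,\infty)$ and $\Lambda_p=(2p-1)G_p+1-p$, and put
$$\chi_p(y)=\frac{(y-REA_p)\mathbb 1_{y>e_p}}{G_p}+\frac{f(e_p)(REA_p-e_p)}{G_p\Lambda_p}\Psi_{p,e_p}(y),\qquad\sigma_p^2=P\chi_p^2 .$$
The function $\sigma_p$ is continuous. It is positive because $\chi_p$ is strictly increasing on $(e_p,\infty)$. Finally, let
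$$\omega_{\mathbf n}(r)=\frac{\sqrt{\mathbb EK_r^2(A)}}{\sqrt{\bar n}\,\mathbb EK_r(A)}\asymp\frac1{\sqrt{\bar n\phi(r)}},\qquad
\Delta^\pm_{\mathbf n}=\sup_{p\in\mathcal P,\,r\in\mathcal H_{\mathbf n}}\frac{|\widehat{REA}_{p,r}-REA_p|\pm C_0r^b}{\sigma_p\,\omega_{\mathbf n}(r)}.$$
Here $C_0r^b$ is the bias bound of Lemma A5. When the bias is negligible, both $\Delta^\pm_{\mathbf n}$ may be replaced by the plain standardized error.

**Theorem 1.** *Assume (2), (P1)–(P5) and $\bar n\phi(r'_{\mathbf n})\ge\bar n^\kappa$.*

*(i) If $\kappa>\kappa_0$, then for every $\varepsilon>0$, uniformly in $p\in\mathcal P$ and $r\in\mathcal H_{\mathbf n}$,*
$$\widehat{REA}_{p,r}-REA_p=O\left(r^b+\sqrt{\frac{\ln\bar n}{\bar n\phi(r)}}+\frac{\bar n^{\xi+\varepsilon}}{(\bar n\phi(r))^{1-1/q}}\right)\quad a.co.$$

*(ii) If $\kappa>\kappa_1$, the last term can be omitted. Moreover,*
$$\sum_{\mathbf n}\mathbb P\big(\Delta^-_{\mathbf n}>c\sqrt{\ln\bar n}\big)<\infty\quad(c>\sqrt2),\qquad\sum_{\mathbf n}\mathbb P\big(\Delta^+_{\mathbf n}>c\sqrt{\ln\bar n}\big)=\infty\quad(c<\sqrt2).$$

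**Theorem 2.** *Let $q>2$, $s>1+q/(q-2)$, $b>0$, $p\in(0,1)$ and $0<\kappa<\min(1,\kappa_1)$, and let $\mathbf F$ satisfy (P4). Let $\gamma\ge0$ satisfy $\gamma>\kappa(1-1/q)-\xi$. There is a stationary field satisfying (2) and (P1)–(P3), with $a=1$, for which $r_{\mathbf n}=\exp(-\bar n^{1-\kappa})$ gives $\bar n\phi(r_{\mathbf n})=\bar n^\kappa$ and*
$$\sum_{\mathbf n}\mathbb P\big(\widehat{REA}_{p,r_{\mathbf n}}-REA_p>\bar n^{-\gamma}\big)=\infty .$$

Thus a.co. consistency can fail below $\kappa_0$, and the rate (1) can fail below $\kappa_1$. Between these values, the exponent $\xi$ cannot be lowered.

For $b\le1$, the bandwidth hypothesis of [12] admits every $\kappa>0$, so it is not sufficient for (3) to attain (1). The block argument in that paper needs $\kappa>4/s$ even for bounded summands (see its Equation (A3)). In contrast, $\kappa_1\to4/(s+1)$ as $q\to\infty$.

**Theorem 3.** *Assume (2) and (P1)–(P5). There is $D=D(N,q,s,a)$ such that, if $\bar n\phi(r'_{\mathbf n})\ge(\ln\bar n)^D$, then*
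$$\limsup\frac{\Delta^-_{\mathbf n}}{\sqrt{\ln\ln\bar n}}\le\sqrt{2(N_0+1)}\quad a.s.$$
*If also $\phi(r''_{\mathbf n})\ge\bar n^{c_0}\phi(r'_{\mathbf n})$ for some $c_0>0$, then*
$$\limsup\frac{\Delta^+_{\mathbf n}}{\sqrt{\ln\ln\bar n}}\ge\sqrt{2(N_0+1)}\quad a.s.$$

In particular, the error is almost surely $O\big(r^b+\sqrt{\ln\ln\bar n/(\bar n\phi(r))}\big)$ throughout this range. The upper bounds in Theorems 1 and 3 apply to any data-driven bandwidth in $\mathcal H_{\mathbf n}$, including the cross-validation rule of [12] restricted to that interval.

## 4. Conclusions and Prospects

Under (2) and (P1)–(P5), the worst-case a.co. behavior of the estimator changes at the window sizes $\bar n^{\kappa_0}$ and $\bar n^{\kappa_1}$. Uniformity in level and bandwidth changes neither these thresholds nor the constant $\sqrt2$. The thresholds play no role in almost sure convergence, where the constant depends on the admissible shapes of the domain.

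We have not settled the boundary cases $\kappa=\kappa_0,\kappa_1$, nor the smallest admissible $D$. Uniformity in the curve $z$ and levels tending to one also remain to be studied.

## Appendix A

We first fix the notation. The theorems are then deduced from Lemmas A1–A5, which follow them. Sites are now written $i,j$, and $q'=q/(q-2)$.

A *frame* consists of a rectangle $I=I_{\mathbf L}$ with $n$ sites, a radius $\bar r$ with $\phi=\phi(\bar r)$, and a number $k$ of one of two types:

- **(C)** $n\phi\le k\le(n\phi)^2$ and $\sqrt k\ge n^{\xi+\varepsilon}(n\phi)^{1/q}$ for a fixed $\varepsilon>0$. We put $\iota=1$ and $\ell=\ln n$.
- **(S)** $k=n\phi\ge\ln n$. We put $\iota=0$ and $\ell=\ln\ln n$.

Statements about frames hold uniformly for $k$ large and $\bar r$ small. For both types, $\ln\ln k\le\ell\le C\ln k$. We write $\rho=n^{-\iota}k^{-\zeta}$, with $\zeta$ given by Lemma A3.

Put $Y_i=Y_i(\bar r)$, so that $\mathbb EY_i^q\le C\phi$. An *array* is a collection $g=(g_i)_{i\in I}$, where $g_i$ is a function of $(A_i,B_i)$. We write
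$$S(g)=\sum_i(g_i-\mathbb Eg_i),\qquad\|g\|^2=k^{-1}\sum_i\mathbb Eg_i^2 .$$
An array is *elementary* if
$$g_i=\mathbb 1_{I_{\mathbf n}}(i)\,K_r(A_i)\,h(B_i)\,\mathbb 1_{\mathcal L}(B_i).$$
Here $0\le n_l\le L_l$, $0\le r\le\bar r$ with $K_0=0$, and $h\in\{1,y_+,y_-\}$. The set $\mathcal L$ is an open or closed upper half-line, $\emptyset$, or $\mathbb R$.

We *attach* each pair $(\mathbf n,r)$ with $r\in\mathcal H_{\mathbf n}$ to a frame. Let $L_l$ be the least power of $2$ with $L_l\ge n_l$. If $2^{-\nu-1}<\phi(r)\le2^{-\nu}$, let $\bar r$ be the largest radius with $\phi(\bar r)=2^{-\nu}$. Then $n\asymp\bar n$, $\phi\asymp\phi(r)$, and $r\le\bar r\to0$ uniformly. There are $O(m^{N_0})$ attached frames with $n=2^m$, and each serves at most $2^m$ indices $\mathbf n$. Finally, put
$$\mathbb Gh=\frac{S(\mathbb 1_{I_{\mathbf n}}K_rh)}{\bar n\,\mathbb EK_r},\qquad\Upsilon=\frac{\sqrt{k\ell}}{n\phi},\qquad Z_{\mathbf n}=\sup_{p,r}\frac{|\mathbb G\chi_p|}{\sigma_p\omega_{\mathbf n}(r)}.$$

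**Proof of Theorem 1.** (i) Take $k=\max\{n\phi,\,n^{2\xi+2\varepsilon}(n\phi)^{2/q}\}$. Since $\kappa>\kappa_0$, for small $\varepsilon$ the attached frames are of type (C) and $\Upsilon\to0$. Moreover,
$$\Upsilon\le\sqrt{\ln n/(n\phi)}+n^{\xi+2\varepsilon}(n\phi)^{1/q-1}.$$
Because $k\ge n^{2\xi}$, for every $\beta>1$ we have
$$\sum_{\text{attached frames}}n\,(e^{-\beta\ell}+\rho)<\infty.\tag{A1}$$
Lemma A5(a) now gives (i).

(ii) If $\kappa>\kappa_1$ and $\varepsilon$ is small, then $k=n\phi$, and the third term is dominated by the second. Outside events whose probabilities are summable by (A1), Lemma A5(a) gives
$$\Delta^-_{\mathbf n}\le Z_{\mathbf n}+C\delta\sqrt\ell,\qquad\Delta^+_{\mathbf n}\ge Z_{\mathbf n}-C\delta\sqrt\ell.\tag{A2}$$
Lemma A5(b) with $\beta=1+\delta$ and $\delta$ small proves that the first series converges.

For the second series, fix $p$ and take $r=r'_{\mathbf n}$. Apply Lemma A3(b) to the single array $\mathbb 1_{I_{\mathbf n}}K_r\chi_p$, with $V=\bar n\sigma_p^2\mathbb EK_r^2$ and $x^2=(2-14\eta)\ln n$. Its variance hypothesis follows from Lemma A1 and (A9). For large $\bar n$ we obtain
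$$\mathbb P(Z_{\mathbf n}>x)\ge n^{-(1-7\eta)/(1-6\eta)}-\rho\ge1/\bar n.$$
Since $\sum_{\mathbf n}1/\bar n=\infty$, it remains to use (A2) with small $\eta$ and $\delta$. □

**Proof of Theorem 2.** Decreasing $\gamma$ strengthens the claim. As $\kappa<\kappa_1$, we may therefore assume $\gamma<\kappa/2$. Put $\mu=\kappa-\gamma$ and $\beta=\min\{\mu,2/(s+1)\}$. Then $\kappa/2<\mu\le\kappa$ and $q\mu<\kappa+q\xi$.

*Construction.* Take $\mathcal F=\mathbb R$, $z=0$ and $A=e^{-1/U}$. Let $P_0$ be the law of $(U,B)$, where $U$ is uniform on $(0,1)$ and $B$ is an independent Student variable with $q+\tau$ degrees of freedom. Here $\tau>0$ is small. Then $\phi(r)=1/\ln(1/r)$ for small $r$. For $m\ge m_0$, put
$$n_m=2^{Nm},\quad L_m=\lfloor n_m^{\beta/N}\rfloor,\quad v_m=L_m^N,\quad h_m=n_m^{\mu-\beta+\tau},\quad\phi_m=n_m^{\kappa-1}.$$
The sets $E_m=\{U\le\phi_m,\ B>h_m\}$ decrease with $m$.

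For each $m$, mark each lattice cube of side $L_m$ with probability $n_m^{-2}$, all marks being independent. Label a site by the largest $m$ for which a marked cube of scale $m$ contains it, and by $0$ if there is none. Label $m$ has probability $\varpi_m\le v_mn_m^{-2}$. Given the marks, draw the pairs $(U_i,B_i)$ independently. Use the law $P_0(\cdot\mid E_m)$ for label $m$, and for label $0$ use
$$\varpi_0^{-1}\Big(P_0-\sum_{m\ge m_0}\varpi_mP_0(\cdot\mid E_m)\Big).$$

To check that this is a probability law, note that
$$\varpi_m/P_0(E_m)\le Cn_m^{q\mu-(q-1)\beta-1-\kappa+O(\tau)}.$$
At $\tau=0$, the exponent equals $\mu-1-\kappa$ or $q\mu-q\xi-\kappa$, and both are negative. For small $\tau$ and large $m_0$, these ratios therefore sum to at most $1/2$. Hence the last law is a probability, bounded by $2P_0$. The field is stationary with marginal $P_0$, so (P1), (P2) and the moment bound hold.

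*Dependence.* The conditional mean of $Y_i(r)$ is at most $Ch_m\phi(r)/\phi_m$ under label $m$, and at most $C\phi(r)$ under label $0$. Conditional independence and the Cauchy–Schwarz inequality give
$$\mathbb E[Y_i(r)Y_j(r)]\le C\phi(r)^2\Big(1+\sum_mn_m^{2(\mu-\kappa)-\beta+2\tau}\Big)\le C\phi(r)^2 .$$
Now let $E,E'$ be at distance $t$, with $|E|\le|E'|$. Erase the marks of cubes with $L_m>t$. Since $v_m^{1+s}\le n_m^2$, this changes the field on $E$ with probability at most
$$|E|\sum_{L_m>t}v_m^{-s}\le C|E|t^{-Ns}.$$
The modified field on $E$ is independent of the original field on $E'$. This proves (2).

*Deviation.* Write $n=n_m$. Consider the $\asymp n$ indices $\mathbf n\in\mathcal N$ with $(1-c)2^m\le n_l\le2^m$ for all $l$, where $c>0$ is small. Each $I_{\mathbf n}$ contains $\asymp n$ cubes $Q$ of scale $m$. Let $\Omega_Q$ be the event that $Q$ is the only marked one among them, and $\Omega_0$ the event that none is marked. The events $\Omega_Q$ are disjoint, $\mathbb P(\Omega_Q)\ge n^{-2}/2$, and $\mathbb P(\Omega_0)\ge1/2$. With $r=r_{\mathbf n}$, consider
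$$\sum_{I_{\mathbf n}}K_r(A_i)\Psi_{p,e_p}(B_i),\qquad\sum_{I_{\mathbf n}}K_r(A_i)(B_i-REA_p-\bar n^{-\gamma})\mathbb 1_{B_i>e_p}.$$

On $\Omega_Q$, the sites of $Q$ contribute at least $cv_mh_m\asymp n^{\mu+\tau}$ to each sum. Unconditionally, the contributions of $I_{\mathbf n}\setminus Q$ have means $O(n^\mu)$ and, by Lemma A1, variances $O(n^\kappa)$. Their law given $\Omega_Q$ equals their law given $\Omega_0$. By Chebyshev's inequality, both sums are positive with probability at least $1/2$ given $\Omega_Q$.

Positivity of the first sum gives $\hat e_{p,r}>e_p$. There are almost surely no ties, and the weighted mean of the responses above a threshold is nondecreasing in that threshold. Positivity of the second sum therefore gives $\widehat{REA}_{p,r}>REA_p+\bar n^{-\gamma}$. Summing over $Q$, this event has probability at least $c/n$. Each large $m$ thus contributes at least a fixed positive amount to the series. □

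**Proof of Theorem 3.** Use frames of type (S) and take $D=(N+2)/\zeta$. For every $\beta>N_0+1$,
$$\sum_{\text{attached frames}}(e^{-\beta\ell}+\rho)\le C\sum_mm^{N_0}(m^{-\beta}+m^{-N-2})<\infty .$$
By the Borel–Cantelli lemma, the conclusions of Lemmas A4 and A5, and hence (A2), hold eventually almost surely. Letting $\delta\downarrow0$ and $\beta\downarrow N_0+1$ proves the upper bound.

For the lower bound, fix $p$, a small $\eta>0$ and a large integer $\Theta$. Let $\mathcal M$ consist of the $\mathbf m\in\mathbb N^N$ with equal coordinates if $N_0=1$, and with $\max m_l\le2\min m_l$ otherwise. For $\mathbf m\in\mathcal M$, put
$$\mathbf n=(\Theta^{m_l})_l,\qquad J_{\mathbf m}=\prod_l(2\Theta^{m_l-1},\Theta^{m_l}].$$
Use the frame with $I=I_{\mathbf n}$ and $\phi=n^{c_0/2}\phi(r'_{\mathbf n})$. It satisfies $\phi\le n^{-c_0/2}$ and $k\ge n^{c_0/2}$.

For a small $\zeta'>0$, choose $r_u\in\mathcal H_{\mathbf n}$ with $\phi(r_u)=\Theta^{-u}\phi$ for $0\le u\le\zeta'\log_\Theta n$. Define
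$$g_i^u=\mathbb 1_{J_{\mathbf m}}(i)K_{r_u}(A_i)\chi_p(B_i)\Big(\frac k{|J_{\mathbf m}|\,\sigma_p^2\,\mathbb EK_{r_u}^2}\Big)^{1/2}.$$
There are $\asymp\ln n$ such arrays, each bounded by $Cn^{\zeta'/2}Y_i$. For small $\zeta'$, the family is $k^\zeta$-regular in the sense of Lemma A2. Lemma A1 then shows that
$$\operatorname{Cov}(S(g^u),S(g^{u'}))=\sum_i\mathbb Eg_i^ug_i^{u'}+o(k).$$
By (A9), the sum is $k(1+o(1))$ if $u=u'$. Otherwise, its modulus is at most $Ck\Theta^{-1/2}$.

For $\Theta$ large, Lemma A3(b) therefore applies with $V=k$ and $x^2=(2-14\eta)(N_0+1)\ln\ln n$. The events $\Omega_{\mathbf m}=\{\max_uS(g^u)>x\sqrt k\}$ satisfy $\mathbb P(\Omega_{\mathbf m})\ge c(\sum_lm_l)^{-N_0}$ for large $\mathbf m$. These probabilities have a divergent sum.

The set $J_{\mathbf m}$ is at distance at least $\Theta^{\min m_l-1}$ from every other $J_{\mathbf m'}$. By (2), its mixing coefficient with any finite union of the others is at most $\alpha_{\mathbf m}=C\Theta^{N(2-s)\min m_l}$. This is summable because $s>2$. For every finite $\mathcal M'\subset\mathcal M$, removing one event at a time gives
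$$\mathbb P\Big(\bigcap_{\mathcal M'}\Omega_{\mathbf m}^c\Big)\le\prod_{\mathcal M'}(1-\mathbb P(\Omega_{\mathbf m}))+\sum_{\mathcal M'}\alpha_{\mathbf m}.$$
Let $\mathcal M'$ exhaust a tail of $\mathcal M$, and then send the tail to infinity. It follows that $\Omega_{\mathbf m}$ occurs infinitely often almost surely.

Finally, the indicator of $I_{\mathbf n}\setminus J_{\mathbf m}$ is a signed sum of $2^N-1$ indicators of rectangles $I_{\mathbf n'}$ with at most $2\bar n/\Theta$ sites. Apply Lemma A4 to these rectangles, in the frame attached to $(\mathbf n,r_u)$. On $\Omega_{\mathbf m}$, eventually,
$$Z_{\mathbf n}\ge(1-2/\Theta)^{N/2}x-C\Theta^{-1/2}\sqrt{\ln\ln\bar n}.$$
Use (A2), and let $\delta\downarrow0$, $\Theta\to\infty$ and $\eta\downarrow0$. □

**Lemma A1.** *There are $\vartheta,\tau_0\in(0,1)$, depending only on $q,s,a$, such that arrays with $|g_i|,|g_i'|\le CY_i$ satisfy*
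$$\sum_{j\ne i}|\operatorname{Cov}(g_i,g'_j)|\le C\phi^{1+\tau_0},\qquad\big|\operatorname{Var}S(g)-k\|g\|^2\big|\le Ck\phi^{\tau_0}\|g\|^{2\vartheta}.$$

**Proof of Lemma A1.** We use Davydov's inequality [13], $|\operatorname{Cov}(X,X')|\le C\alpha^{1-2/q}\|X\|_q\|X'\|_q$. Together with (P3), it gives $|\operatorname{Cov}(g_i,g'_j)|\le\phi\gamma_{j-i}$, where
$$\gamma_j=C\min\{\phi^{1/a},(\phi|j|^{Ns})^{-1/q'}\}.$$
Choose $\vartheta>0$ with $(1-\vartheta)s>a+q'$. Splitting the sum at $|j|^N=\phi^{-(a+q')/(as)}$ yields
$$\sum_{j\ne0}\gamma_j^{1-\vartheta}\le C\phi^{\tau_0},\qquad\tau_0=\frac1a\Big(1-\vartheta-\frac{a+q'}s\Big).$$
This implies the first bound.

Put $x_i^2=\mathbb Eg_i^2/\phi$. Interpolating with the Cauchy–Schwarz inequality gives $|\operatorname{Cov}(g_i,g_j)|\le\phi(x_ix_j)^\vartheta\gamma_{j-i}^{1-\vartheta}$. By concavity and $n\phi\le k$, the sum over $i\ne j$ is at most
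$$C\phi^{1+\tau_0}\sum_ix_i^{2\vartheta}\le Ck\phi^{\tau_0}\|g\|^{2\vartheta}.$$
Finally, $\sum_i(\mathbb Eg_i)^2\le k\phi\|g\|^2$ and $\|g\|\le C$. □

For the next lemma, say that a finite family of variables $(X^u)$ has *size* at most $\Gamma$ if
$$X^u=\sum_\nu\theta_\nu c_\nu(u),\qquad\sum_\nu\|\theta_\nu\|_\infty\max_u|c_\nu(u)|\le\Gamma .$$
The sum is finite, the $c_\nu(u)$ are complex numbers, and the $\theta_\nu$ are complex variables depending on the same sites as the family. Size is subadditive and submultiplicative, including for products indexed by pairs. Reindexing does not increase it, and centering at most doubles it.

A family of arrays is *$\Gamma$-regular* if, for each $i$, $(g_i^u)_u$ equals $Y_i$ times a family of size at most $\Gamma$. In particular, any $m$ arrays bounded by $CY_i$ form a $Cm$-regular family.

**Lemma A2.** *(a) A family $0\le X^0\le\dots\le X^{m-1}\le1$ has size at most $2+\ln m$.*

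*(b) Let $(X^u)$ have size at most $\Gamma$ and depend on at most two sites. Let $(f_u)$ depend on finitely many sites at distance at least $R$ from these, with $\sum_u|f_u|\le1$. Then $|\sum_u\operatorname{Cov}(X^u,f_u)|\le C\Gamma R^{-Ns}$.*

**Proof of Lemma A2.** (a) Expand in the discrete Fourier basis $c_\nu(u)=e^{2\pi\mathrm i\nu u/m}$. We have $|\theta_0|\le1$. The cyclic variation of $u\mapsto X^u$ is at most $2$, so summation by parts gives $|\theta_\nu|\le1/(2\min(\nu,m-\nu))$ for $\nu\neq0$. Sum these bounds.

(b) The sum equals $\sum_\nu\operatorname{Cov}(\theta_\nu,\sum_uc_\nu(u)f_u)$. Apply (2) and the inequality $|\operatorname{Cov}(X,X')|\le4\alpha\|X\|_\infty\|X'\|_\infty$ to the real and imaginary parts. □

**Lemma A3.** *There is $\zeta>0$, depending only on $q,s,a$ and, for type (C), on $\varepsilon$, with the following property. Let $(g^u)_{u\in\mathcal U}$ be $k^\zeta$-regular, and let $V\ge k^{1-\zeta}$ and $1\le x\le k^\zeta$.*

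*(a) If $\operatorname{Var}S(g^u)\le V$ for all $u$, then*
$$\mathbb P\big(\max_uS(g^u)>x\sqrt V\big)\le2|\mathcal U|e^{-x^2/2}+\rho .$$

*(b) Fix $0<\eta\le1/20$. Suppose that $|\operatorname{Cov}(S(g^u),S(g^{u'}))-V\mathbb 1_{u=u'}|\le\eta V$ for all $u,u'$, that $|\mathcal U|\le e^{x^2/2}$, and that $x$ exceeds a constant depending on $\eta$. Then*
$$\mathbb P\big(\max_uS(g^u)>x\sqrt V\big)\ge|\mathcal U|e^{-x^2/(2-12\eta)}-\rho .$$

**Proof of Lemma A3.** *Step 1: parameters.* Let $\tau>0$ be small and $\zeta=\tau/10$. After dividing the arrays by $k^\zeta$, we may assume that the family is $1$-regular and that $V\ge k^{1-3\zeta}$. Put
$$M_0=\Big(\frac{n^{1+\iota}\phi}{\sqrt k}\Big)^{1/(q-1)},\quad w=\frac{\sqrt k}{M_0},\quad M=k^{2\tau}M_0,\quad W_0=k^{1/2-\tau},\quad\bar\lambda=k^{-1/2+3\zeta}.$$
For type (C), the identity $q\xi-1=2(q-1)/(s+1)$ gives $w\ge n^{2/(s+1)+\varepsilon}$. For type (S), $w^{1+q'}=k$. In both cases,
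$$w\ge k^{1/(s+1)},\qquad M_0\ge k^{1/(2q-2)},\qquad\bar\lambda W_0\le1.$$

Call the frame *sparse* if it is of type (S) and $w<1/\phi$, and *dense* otherwise. Put $\bar w=1/\phi$ in the sparse case and $\bar w=w$ in the dense case. Let $v=k^{-4\tau}\bar w\ge1$ and $R=v^{1/N}$, and define
$$\mathcal R=nv^{-s}(M+\bar\lambda vM^2)+\bar\lambda k(\phi^{\tau_0}+v\phi)\mathbb 1_{\rm sparse}.$$

The first part contributes at most $k^{C\tau}n\bar w^{1-s}w^{-2}$ to $\bar\lambda\mathcal R$. For type (C), this is at most $k^{C\tau}n^{-1-\varepsilon}$. For type (S), we have $n=w^{1+q'}/\phi\le w^{1+q'}\bar w$, so it is at most $k^{C\tau}w^{1+q'-s}$, where $s>1+q'$. The second part occurs only for type (S), and contributes at most $k^{6\zeta}(w^{-\tau_0}+k^{-4\tau})$. Hence, for $\tau$ small enough,
$$\bar\lambda\mathcal R=o(\rho).\tag{A3}$$

*Step 2: truncation.* Let $X_i^u$ be the centered version of $g_i^u\mathbb 1_{Y_i\le M}$. Put $X_i=(X_i^u)_u$, $\mathbf S=\sum_iX_i$ and $S^*=\max_uS_u$, and let $\Sigma$ be the covariance matrix of $\mathbf S$. Markov's inequality gives
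$$\mathbb P\big(\max_u|S(g^u)-S_u|>W_0\big)\le Cn\phi M^{1-q}/W_0=o(\rho).\tag{A4}$$
Since $\|g^u\mathbb 1_{Y>M}\|^2\le CM^{2-q}$, Lemma A1 and the Cauchy–Schwarz inequality give
$$|\Sigma_{uu'}-\operatorname{Cov}(S(g^u),S(g^{u'}))|\le CkM^{(2-q)\vartheta/2}\le k^{1-\tau}.$$
Both $k^{1-\tau}$ and $\bar\lambda W_0k$ are at most $k^{-4\zeta}V$. Also, $W_0\le k^{-8\zeta}\sqrt V$.

*Step 3: an approximate integration by parts.* For $0\le\lambda\le\bar\lambda$ and any $c>0$, let
$$\pi_u(\mathbf x)=\frac{e^{\lambda x_u}}{c+\sum_{u'}e^{\lambda x_{u'}}},\qquad\Pi=\sum_u\pi_u\le1 .$$
We claim that, with $\pi$ and $\Pi$ evaluated at $\mathbf S$,
$$\Big|\mathbb E\langle\mathbf S,\pi\rangle-\lambda\,\mathbb E\Big[\sum_u\Sigma_{uu}\pi_u-\pi^\top\Sigma\pi\Big]\Big|\le C\lambda^2W_0k\,\mathbb E\Pi+C\mathcal R.\tag{A5}$$

We have $\partial_{u'}\pi_u=\lambda\pi_u(\mathbb 1_{u=u'}-\pi_{u'})$, so $\sum_{u,u'}|\partial_{u'}\pi_u|\le2\lambda\Pi$. Differentiating once more and using $\langle\pi,\mathbf t\rangle^2\le\sum_u\pi_ut_u^2$ gives
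$$\sum_u|D^2\pi_u[\mathbf t,\mathbf t']|\le C\lambda^2\sum_u\pi_u(t_u^2+t_u'^2).\tag{A6}$$
Moreover, $\pi_u(\mathbf x+\mathbf t)\le e^{2\lambda\|\mathbf t\|_\infty}\pi_u(\mathbf x)$.

Fix $i$. Put $\bar Y_j=Y_j\mathbb 1_{Y_j\le M}+\mathbb E[Y_j\mathbb 1_{Y_j\le M}]$, so that $\|X_j\|_\infty\le\bar Y_j\le2M$. For $m=1,2,3$, put
$$T^m=\sum_{|j-i|\le mR}X_j,\qquad\mathbf S^m=\mathbf S-T^m,\qquad W=\sum_{|j-i|\le3R}\bar Y_j .$$
In the dense case, $W\le CvM\le W_0$ always. In the sparse case, $4M\le W_0$, $v\phi\le1$ and $\mathbb P(W>W_0)\le Cv\phi$.

On $\{W\le W_0\}$, consider the convex hull of $\mathbf S,\mathbf S^1,\mathbf S^2,\mathbf S^3$. The values of each $\pi_u$ on this hull differ by factors $1+O(\lambda W_0)$. Now expand
$$\langle X_i,\pi(\mathbf S)\rangle=\langle X_i,\pi(\mathbf S^1)\rangle+\langle X_i,D\pi(\mathbf S^2)[T^1]\rangle+\mathrm{Rem},$$
$$\mathrm{Rem}=\int_0^1\big\langle X_i,\big(D\pi(\mathbf S^1+tT^1)-D\pi(\mathbf S^2)\big)[T^1]\big\rangle\,dt .$$

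The family $X_i$ is centered and has size at most $2M$. By Lemma A2(b), the first term has expectation $O(Mv^{-s})$.

For the second term, apply Lemma A2(b) to $(X_i^uX_j^{u'})_{u,u'}$ for each $j$ with $|j-i|\le R$. Its expectation equals
$$\sum_{u,u'}\Big(\sum_{|j-i|\le R}\mathbb EX_i^uX_j^{u'}\Big)\mathbb E\,\partial_{u'}\pi_u(\mathbf S^2)+O(\lambda M^2v^{1-s}).$$
The inner sum is $O(\phi)$ by Lemma A1. Replacing $\mathbf S^2$ by $\mathbf S$ therefore costs at most
$$C\phi\big(\lambda^2W_0\,\mathbb E\Pi+\lambda\,\mathbb P(W>W_0)\big).$$
Extending the inner sum to all $j$ then costs $O(\lambda M^2v^{1-s})$, because $|\mathbb EX_i^uX_j^{u'}|\le CM^2|i-j|^{-Ns}$.

On $\{W\le W_0\}$, inequality (A6) gives $|\mathrm{Rem}|\le C\lambda^2\sum_uQ^u\pi_u(\mathbf S^3)$, where
$$Q^u=M\{(T^1_u)^2+(T^2_u)^2\}\quad\text{(dense)},\qquad Q^u=W_0\bar Y_i\sum_{|j-i|\le2R}\bar Y_j\quad\text{(sparse)}.$$
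In both cases, $Q^u\ge0$, and $\mathbb EQ^u\le CW_0\phi$ by Lemma A1. Also, $(Q^u)$ is a sum of families, each depending on at most two sites within distance $2R$ of $i$. Their sizes add up to at most $CW_0vM^2$. Lemma A2(b) and $\lambda W_0\le1$ give
$$\mathbb E\big[|\mathrm{Rem}|\mathbb 1_{W\le W_0}\big]\le C\lambda^2W_0\phi\,\mathbb E\Pi+C\lambda\phi\,\mathbb P(W>W_0)+C\lambda M^2v^{1-s}.$$

The event $\{W>W_0\}$ occurs only in the sparse case. On it, $W\le2(W-\bar Y_i)$ and $|\mathrm{Rem}|\le C\lambda\bar Y_iW$. By Lemma A1, its contribution is at most
$$C\lambda\sum_{0<|j-i|\le3R}\mathbb E\bar Y_i\bar Y_j\le C\lambda\phi(\phi^{\tau_0}+v\phi).$$
Summing all these estimates over $i$ proves (A5).

*Step 4: the upper bound.* For constants $V'$ and $L$, put
$$\Phi(\lambda)=\mathbb E\ln\Big(1+\sum_ue^{\lambda S_u-\lambda^2V'/2-L}\Big).$$
Then $\Phi'(\lambda)=\mathbb E\langle\mathbf S,\pi\rangle-\lambda V'\mathbb E\Pi$, where $c=e^{\lambda^2V'/2+L}$.

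Take $V'=V_1\ge\max_u\Sigma_{uu}+C\bar\lambda W_0k$. Since $\Sigma$ is positive semidefinite, (A5) gives $\Phi'\le C\mathcal R$. For $0<t\le\bar\lambda V_1$, set $L=t^2/(2V_1)$ and integrate up to $\lambda=t/V_1$. By (A3),
$$\mathbb E\ln\big(1+e^{t(S^*-t)/V_1}\big)\le|\mathcal U|e^{-t^2/(2V_1)}+o(\rho).\tag{A7}$$
The left side is at least $(\ln2)\,\mathbb P(S^*>t)$. In part (a), we may take $V_1=(1+k^{-3\zeta})V$ and $t=x\sqrt V-W_0$. Then $t^2/(2V_1)=x^2/2-o(1)$, and (A4) proves (a).

*Step 5: the lower bound.* Put
$$t=x\sqrt V+W_0,\qquad V'=(1-5\eta)V,\qquad L=\frac{t^2}{2V'}+\ln\frac1\eta .$$
By Step 2, $|\Sigma_{uu'}-V\mathbb 1_{u=u'}|+C\bar\lambda W_0k\le2\eta V$. On $\{S^*\le t\}$, every $\pi_u$ is at most $\eta$, so $\pi^\top\Sigma\pi\le3\eta V\Pi$. In general, $\pi^\top\Sigma\pi\le2V$. Thus (A5) gives
$$\Phi'(\lambda)\ge-2\lambda V\,\mathbb P(S^*>t)-C\mathcal R .$$

Let $\lambda_1=3t/V'\le\bar\lambda$. Since $|\mathcal U|e^{-L}\le1$, we have $\Phi(0)\ge\frac12|\mathcal U|e^{-L}$. Since $\lambda_1t-\lambda_1^2V'/2\le-3/2$, we also have
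$$\Phi(\lambda_1)\le\tfrac14|\mathcal U|e^{-L}+\lambda_1\mathbb E(S^*-t)_+ .$$
Apply (A7) at $2t$, with $V_1=(1+2\eta)V$. This gives
$$\lambda_1\mathbb E(S^*-t)_+\le\lambda_1t\,\mathbb P(S^*>t)+3|\mathcal U|e^{-2t^2/V_1}+o(\rho).$$
For large $x$, the middle term is at most $\frac18|\mathcal U|e^{-L}$. Combining these inequalities yields
$$\tfrac18|\mathcal U|e^{-L}\le Cx^2\,\mathbb P(S^*>t)+o(\rho).$$
As $L=x^2/(2-10\eta)+\ln(1/\eta)+o(1)$, part (b) follows from (A4). □

**Lemma A4.** *Fix $\delta>0$. Outside an event of probability $O(e^{-(N+2)\ell}+\rho)$, all elementary arrays with $\|g-g'\|\le\delta$ satisfy*
$$|S(g)-S(g')|\le C\delta\sqrt{k\ell},$$
*where $C$ does not depend on $\delta$. In particular, $|S(g)|\le C\sqrt{k\ell}$ for all elementary $g$, outside an event of the same order.*

**Proof of Lemma A4.** Elementary arrays are monotone in each $n_l$, in $r$ and in $\mathcal L$. If $g^-\le g^+$ correspond to ordered parameters, then
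$$\|g^+-g^-\|^2\le C\sum_l\frac{n_l^+-n_l^-}{L_l}+\frac C\phi\,\mathbb E\big[Y^2(K_{r^+}-K_{r^-})\big]+\frac C\phi\,\mathbb E\big[Y^2\mathbb 1_{\mathcal L^+\setminus\mathcal L^-}(B)\big].$$
The map $r\mapsto\mathbb E[Y^2K_r]$ is continuous by (P1) and (P4). For half-lines, use quantiles of the last measure, including both the open and the closed half-line at each quantile.

For each $\delta'\in(0,1)$, we thus obtain a grid with at most $C\delta'^{-2}$ values of each parameter. Let $\mathcal E_{\delta'}$ be the corresponding set of arrays. Every elementary $g$ lies between two members $g^-\le g\le g^+$ of $\mathcal E_{\delta'}$ with $\|g^+-g^-\|\le\delta'$.

Take $\delta_1=(\ln k)^{-1/\vartheta}$ and $\delta_2=1/k$. By Lemma A2(a), applied to $K_r$ and to $\mathbb 1_{\mathcal L}$, the differences of members of $\mathcal E_{\delta_1}\cup\mathcal E_{\delta_2}$ form a $C\ln^2k$-regular family. We apply Lemmas A1 and A3(a) to two symmetric subfamilies.

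- The differences of members of $\mathcal E_{\delta_1}$ with norm at most $2\delta$ number at most $e^{C\ell}$. Take $V=5\delta^2k$ and $x=C'\sqrt\ell$, with $C'$ large.
- The differences of members of $\mathcal E_{\delta_1}\cup\mathcal E_{\delta_2}$ with norm at most $2\delta_1$ number at most $k^C$. Take $V=Ck/\ln^2k$ and $x=\ln k$.

Outside an event of the stated probability, the centered sums are at most $C\delta\sqrt{k\ell}$ in the first subfamily and $C\sqrt k$ in the second.

For the brackets of $g$ in $\mathcal E_{\delta_2}$, we have $\sum_i\mathbb E(g_i^+-g_i^-)\le k\|g^+-g^-\|\le1$. Hence
$$|S(g)-S(g^-)|\le|S(g^+)-S(g^-)|+1.$$
Thus $S(g)$ is within $C\sqrt k$ of its value at the lower bracket in $\mathcal E_{\delta_1}$, and likewise for $g'$. The bound for the first subfamily completes the proof, since $\ell\to\infty$. For the last assertion, take $g'=0$ and $\delta$ a large constant. □

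**Lemma A5.** *Consider attached frames with $\Upsilon\to0$, and fix $\delta\in(0,1)$. The following bounds hold simultaneously for $p\in\mathcal P$ and all $(\mathbf n,r)$ attached to the frame. The constants $C_0$ and $C$ do not depend on $\delta$.*

*(a) Outside an event of probability $O(e^{-(N+2)\ell}+\rho)$, we have $|\mathbb G\chi_p|\le C\Upsilon$ and*
$$|\widehat{REA}_{p,r}-REA_p-\mathbb G\chi_p|\le C_0r^b+C\delta\Upsilon .$$

*(b) If $k=n\phi$ and $1\le\beta\le N+2$, then outside an event of probability $O(e^{-\beta\ell}+\rho)$,*
$$|\mathbb G\chi_p|\le(\sqrt{2\beta}+C\delta)\,\sigma_p\,\omega_{\mathbf n}(r)\sqrt\ell .$$

**Proof of Lemma A5.** (a) Put $\hat Ph=\sum_{I_{\mathbf n}}K_r(A_i)h(B_i)/(\bar n\mathbb EK_r)$. Let $h_t=y^j\mathbb 1_{y>t}$, with $j=0,1$ and $t\in\mathcal T\cup\{-\infty\}$. By (P2) and Lemma A4,
$$\hat Ph_t=Ph_t+\mathbb Gh_t+O(r^b),\qquad|\mathbb Gh_t|\le C\Upsilon.\tag{A8}$$
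For $t<t'$ in $\mathcal T$, Hölder's inequality gives
$$\phi^{-1}\mathbb E[Y^2\mathbb 1_{t<B\le t'}]\le C(t'-t+\bar r^b)^{1-2/q}.$$
Hence Lemma A4 also gives $|\mathbb Gh_t-\mathbb Gh_{t'}|\le C\delta\Upsilon$ whenever $|t-t'|$ is small enough.

The map $t\mapsto\hat P\Psi_{p,t}$ is continuous and strictly decreasing. The map $t\mapsto P\Psi_{p,t}$ is continuously differentiable. Its derivative is at most $-\min(p,1-p)$, and equals $-\Lambda_p$ at $e_p$. Writing $\hat e=\hat e_{p,r}$, we obtain from (A8) that $|\hat e-e_p|\le C(r^b+\Upsilon)\to0$. Expanding $\hat P\Psi_{p,\hat e}=0$ gives
$$\hat e-e_p=\Lambda_p^{-1}\mathbb G\Psi_{p,e_p}+O(r^b+\delta\Upsilon).$$

Next,
$$(\widehat{REA}_{p,r}-REA_p)\,\hat P\mathbb 1_{y>\hat e}=\hat P[(y-REA_p)\mathbb 1_{y>\hat e}],\qquad\hat P\mathbb 1_{y>\hat e}=G_p+o(1).$$
The map $t\mapsto P[(y-REA_p)\mathbb 1_{y>t}]$ vanishes at $e_p$ and has the continuous derivative $(REA_p-t)f(t)$. The right side of the first identity therefore equals
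$$(REA_p-e_p)f(e_p)(\hat e-e_p)+\mathbb G[(y-REA_p)\mathbb 1_{y>e_p}]+O(r^b+\delta\Upsilon).$$
This proves (a), uniformly on the compact set $\mathcal P$. The same estimates show that the statistic of [12], namely $\hat P(y\mathbb 1_{y>\hat e})/\hat P1$, is within $C(r^b+\Upsilon)$ of $P(y\mathbb 1_{y>e_p})$.

(b) Weak convergence to the continuous law $P$ implies uniform convergence of the distribution functions. With the moment bound, it follows that $\mathbb E[B^j\mathbb 1_{B>t}\mid A=z']\to P(y^j\mathbb 1_{y>t})$ uniformly in $t$, for $j=0,1,2$. Thus, uniformly in $p$,
$$\mathbb E[K_r^2(A)\chi_p^2(B)]=(\sigma_p^2+o(1))\,\mathbb EK_r^2(A).\tag{A9}$$

The array $g=\mathbb 1_{I_{\mathbf n}}K_r\chi_p$ is a combination of six elementary arrays with bounded coefficients. Round these coefficients to multiples of $\delta$, and replace each elementary array by its lower bracket in $\mathcal E_\delta$. The resulting array $\tilde g$ belongs to a set whose cardinality is bounded for fixed $\delta$. We have $\|g-\tilde g\|\le C\delta$ and, by Lemma A4, $|S(g)-S(\tilde g)|\le C\delta\sqrt{k\ell}$.

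Apply Lemma A3(a) separately to each $\pm\tilde g$, with $V=k(\|\tilde g\|+\delta)^2$ and $x^2=2\beta\ell$. Outside an event of the stated probability,
$$|S(g)|\le\sqrt{2\beta k\ell}\,(\|g\|+C\delta).$$
By (A9), $k\|g\|^2=(1+o(1))\bar n\sigma_p^2\mathbb EK_r^2\asymp k$. Dividing by $\bar n\mathbb EK_r$ proves (b). □
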